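# On the Zero-Error Capacity of Single-Label DNA Labeling with Mismatches: Exact Comparison Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DNA labeling, a probe called a label marks the positions at which its pattern occurs in a DNA sequence. If the label binds only to perfect matches, the capacity of every single label is known: Wu, Cao, Liu and Bai showed that it is determined by an explicit polynomial equation. Real probes may also bind to imperfect matches. We study the zero-error capacity $C_0(\boldsymbol\alpha,e)$ of a single label $\boldsymbol\alpha$ that always binds to a perfect match, may bind where there are at most $e$ mismatches, and binds nowhere else.

We prove that this capacity has no characterization of the same kind, over any alphabet with at least two symbols. Given $\boldsymbol\alpha$ and $e$, it is undecidable whether tolerating one more mismatch lowers the capacity, whether $2^{C_0(\boldsymbol\alpha,e)}$ exceeds a given algebraic number, and whether $2^{C_0(\boldsymbol\alpha,e)}$ is algebraic. For some $\boldsymbol\alpha$ and $e$ this number is transcendental, and no family of codes forming a regular language achieves capacity. The tolerance $e$ is part of the input, but it may be bounded by any computable, nondecreasing, unbounded function of the label length. These results follow from an exact capacity formula for long, specially constructed labels whose approximate self-overlaps simulate a given pair of finite automata.

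## I. Introduction

DNA labeling reads a molecule by locating the occurrences of chosen patterns instead of sequencing it. Hanania *et al.* [1] modeled this process as a map that marks the starting positions of the labels. They defined the labeling capacity as the growth rate of the number of possible outputs and computed it for several classes of labels. Wu *et al.* [2] settled the single-label case. The capacity of a label $\boldsymbol\alpha$ is $-\log\mu$, where $\mu$ solves a polynomial equation that can be read off from the self-overlaps of $\boldsymbol\alpha$, and a code built by concatenation achieves it.

These results assume perfect recognition. Actual probes, such as those based on CRISPR, can also bind to sites that differ from the target in a few positions [3]. The simplest worst-case model of this effect adds one parameter, a tolerance $e$. A window equal to $\boldsymbol\alpha$ produces the output $1$, a window with more than $e$ mismatches produces $0$, and any other window may produce either symbol. For instance, if $\boldsymbol\alpha=\mathrm{CGC}$ and $e=1$, then $\mathrm{ACGCGACGC}$ produces $0100001$ or $0101001$, because of the window $\mathrm{CGA}$. The natural extension of the labeling capacity is the zero-error capacity $C_0(\boldsymbol\alpha,e)$ of this channel.

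Zero-error capacity goes back to Shannon [4], and Ahlswede *et al.* [5] extended it to channels with memory. Binary channels with one memory were solved in [5]–[7]. Cohen *et al.* [6] noted the lack of general methods. Cao *et al.* [8] called for results covering whole families of graphs, and gave a code for every graph with one edge. The theorem of [2] is a complete result of this type, for stars that span all vertices. A tolerance $e$ deletes from such a star the edges leading into a Hamming ball around its center. This raises the question of whether the solution in [2] extends from $e=0$ to general $e$.

We show that it does not. From any Turing machine we compute a label $\boldsymbol\alpha$ over two symbols, a tolerance $e$, and an algebraic number $\lambda$ with $C_0(\boldsymbol\alpha,e+1)=\log\lambda$, such that the following holds (Theorem 2).

- If the machine does not halt, then $C_0(\boldsymbol\alpha,e)=\log\lambda$.
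- If the machine halts, then $C_0(\boldsymbol\alpha,e)>\log\lambda$ and $2^{C_0(\boldsymbol\alpha,e)}$ is transcendental.

The labels are very long, and $e$ depends on the machine, although it can be kept below $\log\log\ell(\boldsymbol\alpha)$, for example. The result concerns exact values. We do not claim that the capacity cannot be approximated.

Uncomputability is known for the ordinary capacity of finite-state channels [9], [10]. There the channel is built from a probabilistic automaton whose transitions may be chosen freely. Here only one word and one integer may be chosen, every input sequence is allowed, and the output is binary. The main work is therefore to show that the Hamming distances between one word and the windows of its overlapping copies can carry an arbitrary pair of automata, and then to find the exact capacity of the resulting channel (Theorem 1).

Several ingredients are classical. Describing a sequence by the distances between consecutive occurrences of the label follows [1], [2]. Our nested words are of the type introduced by Zimin [11]. The converse uses an adjacency-reducing map in the sense of Shannon [4], with a parity rule similar to one in [6]. Lemma 7 uses the standard encodings of computations by pairs of morphisms and of words by integer matrices [12], [13].

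## II. Definitions and Preliminaries

Let $\mathcal X$ be a finite alphabet containing two distinct symbols $\mathtt A$ and $\mathtt T$. Logarithms are binary. Words are indexed from $0$. The length of $\boldsymbol x$ is $\ell(\boldsymbol x)$, and $\boldsymbol x_{[i;l]}=x_i\cdots x_{i+l-1}$. Concatenation is written as $\circ$ or by juxtaposition, and $d_H$ is the Hamming distance.

A *border* of a word is a proper prefix, possibly empty, that is also a suffix. The *autocorrelation* of $\boldsymbol x$ at shift $s$ is
$$\kappa_{\boldsymbol x}(s)\triangleq|\{i: 0\le i<\ell(\boldsymbol x)-s,\ x_i=x_{i+s}\}|.$$
Throughout, $\tau:\mathbb N\to\mathbb N$ is a fixed computable, nondecreasing, unbounded function. Table I lists the steps of the proof.

**Table I. Roles of the lemmas.**

| Result | Content |
|---|---|
| Lemma 1 | Finitely many local rules encode a linked pair of automata. |
| Lemma 2 | The approximate overlaps of one word realize these rules. |
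| Lemma 3 | Two symbols and the Hamming distance suffice. |
| Lemma 4 | Confusable inputs are completely classified. |
| Lemmas 5, 6 | Optimal codes are found in products of bipartite graphs. |
| Lemma 7 | The zeros of a rational series record whether a machine halts. |

### A. DNA Labeling with Mismatches

**Definition 1.** Let $\boldsymbol\alpha\in\mathcal X^\ell$ and $e\ge0$. On input $\boldsymbol x\in\mathcal X^N$, the channel $\mathrm{LC}(\boldsymbol\alpha,e)$ may output any $\boldsymbol c\in\{0,1\}^{N-\ell+1}$ such that
$$c_i=1\ \text{ if }\ \boldsymbol x_{[i;\ell]}=\boldsymbol\alpha,\qquad c_i=0\ \text{ if }\ d_H(\boldsymbol x_{[i;\ell]},\boldsymbol\alpha)>e .$$
A position $i$ is a *site* of $\boldsymbol x$ if $\boldsymbol x_{[i;\ell]}=\boldsymbol\alpha$. It is *optional* if $0<d_H(\boldsymbol x_{[i;\ell]},\boldsymbol\alpha)\le e$. A *gap* is the difference between two consecutive sites.

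### B. Zero-Error Capacity

Two inputs of the same length are *confusable* if they have a common output, and *distinguishable* otherwise. They are confusable exactly when every site of each is a site or an optional position of the other. In particular, an input is confusable with itself.

**Definition 2.** A *code* is a set of pairwise distinguishable inputs of the same length. If $\widehat{\mathcal C}_N$ is a largest code of length $N$, then
$$C_0(\boldsymbol\alpha,e)\triangleq\lim_{N\to\infty}\frac{\log|\widehat{\mathcal C}_N|}{N}.$$

The limit exists because codes can be concatenated. Clearly $C_0(\boldsymbol\alpha,e+1)\le C_0(\boldsymbol\alpha,e)$, and $C_0(\boldsymbol\alpha,0)$ is the labeling capacity of [1], [2].

### C. Linked Automata

**Definition 3.** An *automaton* is a finite directed multigraph with an initial vertex that has no incoming edge and a different final vertex that has no outgoing edge. Its vertices are *states* and its edges are *transitions*. A *run* is a walk from the initial state to the final state.

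A *link* between automata $\mathcal P$ and $\mathcal Q$ is a set $\Lambda$ of pairs, each consisting of a transition of $\mathcal P$ and a transition of $\mathcal Q$. The bipartite graph $H_r(\Lambda)$ has the runs of length $r$ of $\mathcal P$ on one side and those of $\mathcal Q$ on the other. Two runs are adjacent if their $i$-th transitions form a pair in $\Lambda$ for every $i$. We write $\nu_r(\Lambda)$ for the size of a maximum matching of $H_r(\Lambda)$.

## III. The Capacity of Labels That Simulate Automata

**Theorem 1.** *Given automata $\mathcal P,\mathcal Q$ and links $\Lambda_0\subseteq\Lambda_1$, one can compute*

- *a label $\boldsymbol\alpha$ over $\{\mathtt A,\mathtt T\}$ and a tolerance $e$ with $e+1\le\tau(\ell(\boldsymbol\alpha))$,*
- *an integer $L\geq1$ and functions $R,V\in\mathbb Q(x)$ without poles in $|x|<1$, with $R(0)=0$ and $V>0$ on $(0,1)$,*

*such that for $j\in\{0,1\}$ we have $C_0(\boldsymbol\alpha,e+j)=-\log\mu_j$, where $\mu_j\in(0,1)$ is the smallest positive root of*
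$$R(x)-V(x)\sum_{r\ge1}\nu_r(\Lambda_j)\,x^{Lr}=1.\tag{1}$$
*The two series converge in an open disc about $0$ that contains both $\mu_0$ and $\mu_1$.*

Two overlapping occurrences of a label share a border, so a chain of occurrences spells a word of border lengths. We first encode runs by such words. We then build a label whose mismatches make adjacent runs confusable, classify all other confusions, and count the optimal codes.

### A. Encoding Runs by Border Lengths

Let $k$ be a sufficiently large multiple of $8$, and put
$$a_i=100^{i+1}\quad(0\le i<k),\qquad f=100^{k+1},\qquad z=100^{k+2}.$$
Subscripts of $a$ are read modulo $k$. We name all states and transitions of the two automata by distinct numbers, as follows.

- The final states of $\mathcal P$ and $\mathcal Q$ are $9$ and $4$, respectively.
- The other states are numbers $a_i$ with $4\mid i$ and $0<i<k/2$.
- The transitions are numbers $a_i$ with $4\mid i$ and $k/2\le i<k$.

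Next we build a word over a large auxiliary alphabet. A *marker of span $s$* is a word of $s+1$ new symbols in which the first and last symbols are equal and there is no other repetition. Inside a longer word, it contributes $1$ to the autocorrelation at shift $s$ and nothing at other positive shifts.

**Definition 4.** Let $b_0<\dots<b_{J-1}$ be the numbers $0,1,4,9,a_0,\dots,a_{k-1},f,z$. Let $\boldsymbol U_0$ be empty, and let
$$\boldsymbol U_{i+1}=\boldsymbol U_i\circ\boldsymbol C_i\circ\boldsymbol U_i\qquad(0\le i<J),$$
where the *connectors* $\boldsymbol C_i$ use pairwise disjoint sets of symbols. For $i<J-1$, the connector $\boldsymbol C_i$ consists of $b_{i+1}-2b_i\ge1$ distinct symbols, so that $\ell(\boldsymbol U_{i+1})=b_{i+1}$. The last connector consists of $100z$ distinct symbols followed by markers, chosen so that $\boldsymbol U\triangleq\boldsymbol U_J$ satisfies
$$\kappa_{\boldsymbol U}(s)=2z\qquad(1\le s\le3z).\tag{2}$$
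This is possible because at these shifts the two copies of $\boldsymbol U_{J-1}$ contribute $2\kappa_{\boldsymbol U_{J-1}}(s)\le2z$.

Put $S=b_J\triangleq\ell(\boldsymbol U)\ge100z$. The elements of
$$\mathcal B\triangleq\{0,1,4,9,a_0,\dots,a_{k-1},f,z,S\}$$
are called *letters*.

Write a run of length $r$ as $p=(p_0,\dots,p_{2r})$, alternating between states and transitions. Cut the word $(a_0\cdots a_{k-1})^r$ into $2r$ pieces of length $k/2$, numbered from $0$. In piece $h$, replace the letter $p_h$ by $p_{h+1}$. Call the result $\boldsymbol w(p)$. It determines $p$.

Let $p(i)=p_h$, where $h$ is the number of replacements among the first $i$ letters. The letter of $\boldsymbol w(p)$ at position $i$ is $a_i$ if $p(i)\ne a_i$, and it is $p(i+1)$ otherwise. By telescoping,
$$\sum_{h<i}w(p)_h=\sum_{h<i}a_h+p(i)-p_0.\tag{3}$$

**Definition 5.** For runs $p$ of $\mathcal P$ and $q$ of $\mathcal Q$, put
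$$\widehat{\boldsymbol p}=z\,p_0\,\boldsymbol w(p)\,f\,f\,f\,1\,1,\qquad \widehat{\boldsymbol q}=f\,f\,f\,q_0\,\boldsymbol w(q)\,4\,z\,S .$$
The *blocks* of these runs are $S\,\widehat{\boldsymbol p}\,1$ and $0\,\widehat{\boldsymbol q}\,4$. The *order* of a block is the length of its run. We identify blocks with their runs.

Every block of order $r$ has $kr+9$ letters. By (3), their sum is $S+z+3f+12+r\sum_{i<k}a_i$.

For two words $\boldsymbol u,\boldsymbol v$ of letters with equal length, define
$$\delta_i\triangleq\sum_{h<i}(u_h-v_h),\qquad \sigma_i\triangleq\delta_i+u_i=\delta_{i+1}+v_i.$$
Later, $\delta_i$ will measure the displacement between corresponding sites of two inputs. Table II lists these values for a pair of blocks. Its main rows follow from (3).

**Table II. The values for $\boldsymbol u=S\widehat{\boldsymbol p}1$ and $\boldsymbol v=0\widehat{\boldsymbol q}4$ of order $r$.** Here $m=kr$ and $Z=S+z$. The *main rows* are the rows $5+i$ with $0\le i\le m-3$.

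| Row | $\delta$ | $u$ | $\sigma$ | $v$ |
|---|---|---|---|---|
| $0$ | $0$ | $S$ | $S$ | $0$ |
| $1$ | $S$ | $z$ | $Z$ | $f$ |
| $2$ | $Z-f$ | $p_0$ | $Z-f+p_0$ | $f$ |
| $3$ | $Z-2f+p_0$ | $a_0$ | $Z-2f+p_0+a_0$ | $f$ |
| $4$ | $Z-3f+p_0+a_0$ | $a_1$ | $Z-3f+p_0+a_0+a_1$ | $q_0$ |
| $5+i$ | $Z-3f+p(i+2)-q(i)+a_i+a_{i+1}$ | $w(p)_{i+2}$ | $Z-3f+p(i+3)-q(i)+a_i+a_{i+1}+a_{i+2}$ | $w(q)_i$ |
| $m+3$ | $Z-3f+5+a_{k-2}+a_{k-1}$ | $f$ | $Z-2f+5+a_{k-2}+a_{k-1}$ | $a_{k-2}$ |
| $m+4$ | $Z-2f+5+a_{k-1}$ | $f$ | $Z-f+5+a_{k-1}$ | $a_{k-1}$ |
| $m+5$ | $Z-f+5$ | $f$ | $Z+5$ | $4$ |
| $m+6$ | $Z+1$ | $1$ | $Z+2$ | $z$ |
| $m+7$ | $S+2$ | $1$ | $S+3$ | $S$ |
| $m+8$ | $3$ | $1$ | $4$ | $4$ |

**Definition 6.** Let $j\in\{0,1\}$. Consider all adjacent pairs of runs in all graphs $H_r(\Lambda_j)$, and all indices $1\le i\le m+8$ in their tables. Let $\mathcal R_j$ be the set of the pairs $(\delta_i,u_i)$, and let $\mathcal L_j$ be the set of the pairs $(\delta_i,v_{i-1})$. Add $(S,0)$ and $(3,1)$ to both sets.

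A pair $(\boldsymbol u,\boldsymbol v)$ of words of letters with common length $l\ge2$ is a *$j$-exchange* if $\delta_l=0$ and
$$(\delta_i,u_i)\in\mathcal R_j,\qquad(\delta_i,v_{i-1})\in\mathcal L_j\qquad(0<i<l).$$

**Lemma 1.** *The sets $\mathcal R_j$ and $\mathcal L_j$ are finite and computable. The $j$-exchanges are exactly the following pairs, where $s,t\ge0$ and exponents denote repetition:*

- (I) $(S\,0^{s+1},\ 0^{s+1}S)$;
- (II) $(4\,1^{t+1},\ 1^{t+1}4)$;
- (III) $(S\,0^{s}\,\widehat{\boldsymbol p}\,1^{t+1},\ 0^{s+1}\,\widehat{\boldsymbol q}\,1^{t}\,4)$, *with $p,q$ adjacent in some $H_r(\Lambda_j)$.*

*Proof.* Each $\delta$ and $\sigma$ in Table II is a combination of $1,a_0,\dots,a_{k-1},f,z,S$ with integer coefficients in $[-9,9]$. Each of these numbers is at least $100$ times the previous one, so the coefficients are unique.

In a main row, the coefficients of the $a_h$ with $4\nmid h$ determine $i\bmod k$. This holds for both $\delta$ and $\sigma$, since a cyclic interval of given length two or three is determined by its members not divisible by $4$. The remaining coefficients then determine the current elements of the two runs. We call the residue together with these two elements the *triple* of the value. The value $\delta_{m+3}$ has the same form, with the triple $(k-2,9,4)$, which no $\delta$ in a main row has.

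Row $4$ differs from the main rows in the number of terms $a_h$ with $4\nmid h$. All remaining values have a coefficient of $f$ other than $-3$, and they are distinct within each column. Hence a value of $\delta$, or of $\sigma$, determines its row, or its triple if the row is a main row. Whether a given step occurs for some adjacent pair of runs is a reachability question on the finite set of triples. This proves the first assertion.

The listed pairs are exchanges by Table II. Conversely, follow an exchange through its values $\delta_0,\sigma_0,\delta_1,\sigma_1,\dots$. Its first and last values of $\sigma$ are letters. The only letters that are sums of a pair in $\mathcal R_j\cup\mathcal L_j$ are $S$ and $4$.

From $\sigma=4$, the exchange either ends with $v=4$ or moves to $\delta=3$ with $v=1$. From $\delta=3$, it must return to $\sigma=4$ with $u=1$. From $\sigma=S$, it either ends with $v=S$ or moves to $\delta=S$ with $v=0$. From $\delta=S$, it either returns to $\sigma=S$ with $u=0$ or takes $u=z$. An exchange that never takes this last option has type (I) or (II).

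Once it takes $u=z$, it must follow rows $1$ to $4$ and enter the main rows. There each step agrees with a step of some adjacent pair of runs at the same triple. So each word continues with its next letter $a_h$, unless $a_h$ is its current element. In that case it continues with a successor of that element in its automaton, and this successor becomes current.

The following properties of the values $\delta$ hold in every table, and therefore hold along the exchange.

- At residue $k/2-2$, the current elements form a pair in $\Lambda_j$.
- At residue $k-2$, they are states, and both or neither are final.
- The main rows are left exactly at the triple $(k-2,9,4)$.

Thus the exchange spells $\boldsymbol w(p)$ and $\boldsymbol w(q)$ for two adjacent runs. It must then follow rows $m+3$ to $m+7$, which lead to $\delta=3$. Hence it has type (III). ∎

### B. A Word with Prescribed Approximate Overlaps

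Let $\Delta$ be the set of first coordinates of pairs in $\mathcal R_1\cup\mathcal L_1$. Table II gives two properties.

- (P1) Apart from $3$ and $S$, every element of $\Delta$ has the form $S+\eta$ with $1\le\eta\le2z$ and $\eta\notin\mathcal B\cup\{3\}$.
- (P2) Apart from $(S,0)$, $(3,1)$ and $(3,S)$, every pair $(\delta,b)\in\mathcal R_1\cup\mathcal L_1$ has $\delta\ge S$ and $0<b<S$.

**Definition 7.** Let $\boldsymbol\omega=\boldsymbol U\circ\boldsymbol C\circ\boldsymbol U$ and $n=\ell(\boldsymbol\omega)$. The connector $\boldsymbol C$ uses new symbols. It begins and ends with $4S$ symbols that occur only once, and between them it has markers chosen so that
$$\kappa_{\boldsymbol\omega}(3)=5S,\qquad \kappa_{\boldsymbol\omega}(\delta)=5S-2z\quad(\delta\in\Delta\setminus\{3\}),\qquad \kappa_{\boldsymbol\omega}(t)\le2S\quad(t\geq 1,\ t\notin\Delta).\tag{4}$$
This is possible because the two copies of $\boldsymbol U$ contribute at most $2S$ at every shift, and their contribution at shifts in $\Delta$ does not depend on the markers. Note that $n\ge10S$.

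The first symbol of $\boldsymbol C_i$ occurs once in $\boldsymbol U_{i+1}$, so no border of $\boldsymbol U_{i+1}$ is longer than $\boldsymbol U_i$. The same argument applies to $\boldsymbol\omega$. By induction, the border lengths of $\boldsymbol\omega$ are exactly the letters.

If two copies of $\boldsymbol\omega$ overlap in $b\in\mathcal B$ symbols, the windows strictly between them are
$$\boldsymbol W(b,t)\triangleq\boldsymbol\omega_{[t;n-t]}\circ\boldsymbol\omega_{[b;t]}\qquad(0<t<n-b).$$
We extend any function of two symbols to pairs of words of equal length by summing over coordinates.

**Lemma 2.** *No window $\boldsymbol W(b,t)$ equals $\boldsymbol\omega$. Moreover, one can compute a symmetric integer function $\gamma$ of two symbols, with $\gamma(x,x)=0$, and a number $K_0$ with the following property. For an integer $K\ge K_0$, let $d(x,x)=0$ and $d(x,y)=K-\gamma(x,y)$ for $x\ne y$. Then, for $j\in\{0,1\}$,*
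$$d(\boldsymbol\omega,\boldsymbol W(b,t))\le K(n-5S)-2+j\iff(t,b)\in\mathcal R_j\ \text{ or }\ (n-b-t,b)\in\mathcal L_j .$$

*Proof.* Comparing $\boldsymbol\omega$ with $\boldsymbol W(b,t)$ compares symbols of $\boldsymbol\omega$ at distance $t$ or $n-b-t$. A symbol that occurs once therefore gives a disagreement. This proves the first assertion.

If a window $\boldsymbol W$ agrees with $\boldsymbol\omega$ in $A$ coordinates, then
$$d(\boldsymbol\omega,\boldsymbol W)=K(n-A)-\gamma(\boldsymbol\omega,\boldsymbol W).$$
Once $\gamma$ is fixed, take $K_0=3+\max_{\boldsymbol W}|\gamma(\boldsymbol\omega,\boldsymbol W)|$. The inequality in the lemma then holds if $A>5S$ and fails if $A<5S$. For $A=5S$, it holds exactly when $\gamma(\boldsymbol\omega,\boldsymbol W)\ge2-j$.

If neither $t$ nor $n-b-t$ is in $\Delta$, then $A\le4S$ by (4). They cannot both be in $\Delta$. It remains to treat, for $\delta\in\Delta$, the *right window* $\boldsymbol W(b,\delta)$ and the *left window*
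$$\boldsymbol W(b,n-b-\delta)=\boldsymbol\omega_{[n-b-\delta;\delta]}\circ\boldsymbol\omega_{[0;n-\delta]}.$$
In both cases the comparison with $\boldsymbol\omega$ has two parts. The *body* compares $\boldsymbol\omega_{[0;n-\delta]}$ with $\boldsymbol\omega_{[\delta;n-\delta]}$, and has $\kappa_{\boldsymbol\omega}(\delta)$ agreements. The *overhang* compares $\boldsymbol\omega_{[n-\delta;\delta]}$ with $\boldsymbol\omega_{[b;\delta]}$ for the right window, and $\boldsymbol\omega_{[0;\delta]}$ with $\boldsymbol\omega_{[n-b-\delta;\delta]}$ for the left window.

*Step 1: the freedom in $\gamma$.* Let $\boldsymbol F_\eta$ and $\boldsymbol F'_\eta$ be the prefix and the suffix of $\boldsymbol C$ of length $\eta$. For $0\le\eta\le3z$ and $b\in\mathcal B\setminus\{S\}$, put
$$\varphi(\eta,b)=\gamma(\boldsymbol F'_\eta,\boldsymbol U_{[b;\eta]}),\qquad\psi(\eta,b)=\gamma(\boldsymbol F_\eta,\boldsymbol U_{[S-b-\eta;\eta]}).$$
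These vanish for $\eta=0$. For $\eta\ge1$ they can be given arbitrary integer values.

Indeed, the first term of $\varphi(\eta,b_i)$ pairs the first symbol of $\boldsymbol F'_\eta$ with the first symbol of $\boldsymbol C_i$. This pair occurs in no other term of any $\varphi(\eta',b')$ with $\eta'\le\eta$. So the values of $\varphi$ can be set in order of increasing $\eta$. The same holds for $\psi$, using last terms and the last symbols of the connectors. The two procedures involve different symbols of $\boldsymbol C$.

Afterwards, for each $\delta\in\Delta$, choose $\gamma$ on the pair of symbols at positions $0$ and $\delta$ of $\boldsymbol C$ so that the body at shift $\delta$ has $\gamma$-sum zero. Both symbols occur once, so this affects no other body, nor $\varphi$ or $\psi$. All unspecified values of $\gamma$ are zero. In particular, $\gamma$ vanishes on pairs of symbols of $\boldsymbol U$.

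*Step 2: the overhangs for $\delta=S+\eta$, with $\eta\ge0$.* If $b=S$, one side of the overhang consists of symbols that occur once, and $A=5S-2z<5S$. If $b<S$, put $s=\eta+b\le3z$. The right overhang compares
$$\boldsymbol F'_\eta\circ\boldsymbol U_{[0;S-s]}\circ\boldsymbol U_{[S-s;s]}\quad\text{with}\quad\boldsymbol U_{[b;\eta]}\circ\boldsymbol U_{[s;S-s]}\circ\boldsymbol F_s ,$$
and the left overhang compares
$$\boldsymbol U_{[0;s]}\circ\boldsymbol U_{[s;S-s]}\circ\boldsymbol F_\eta\quad\text{with}\quad\boldsymbol F'_s\circ\boldsymbol U_{[0;S-s]}\circ\boldsymbol U_{[S-s;\eta]} .$$
Each has $\kappa_{\boldsymbol U}(s)$ agreements. For $(\delta,b)=(S,0)$ this gives $A=6S-2z>5S$. Otherwise (2) and (4) give $A=5S$, and the $\gamma$-sums are
$$\varphi(\eta,b)+\psi(\eta+b,0)\quad\text{(right)},\qquad\psi(\eta,b)+\varphi(\eta+b,0)\quad\text{(left)}.\tag{5}$$

*Step 3: the overhangs for $\delta=3$.* The word $\boldsymbol\omega$ begins and ends with $\boldsymbol U_3$, which has the form $\mathsf{abcadabca}$. For $b=0,1,4$, the right overhang compares $\mathsf{bca}$ with $\mathsf{abc},\mathsf{bca},\mathsf{dab}$, respectively. The left overhang compares $\mathsf{abc}$ with $\mathsf{bca},\mathsf{abc},\mathsf{cad}$. For $b\ge9$, the second word lies in a later connector.

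Hence $A=5S+3$ for $b=1$, and $A=5S$ otherwise. The $\gamma$-sums vanish for $b<S$. For $b=S$ they are $\psi(3,0)$ on the right and $\varphi(3,0)$ on the left.

*Step 4: the choice of values.* Let $\chi_{\mathcal R}(\delta,b)$ be the number of $j\in\{0,1\}$ with $(\delta,b)\in\mathcal R_j$, and define $\chi_{\mathcal L}$ likewise. Since $\mathcal R_0\subseteq\mathcal R_1$, membership in $\mathcal R_j$ is equivalent to $\chi_{\mathcal R}\ge2-j$, and similarly for $\mathcal L_j$. For letters $0<b<S$, set
$$\psi(b,0)=\chi_{\mathcal R}(S,b),\quad\varphi(b,0)=\chi_{\mathcal L}(S,b),\quad\psi(3,0)=\chi_{\mathcal R}(3,S),\quad\varphi(3,0)=\chi_{\mathcal L}(3,S).$$
Set all other values $\varphi(s,0)$ and $\psi(s,0)$ to zero. For $1\le\eta\le2z$ and $0<b<S$, set
$$\varphi(\eta,b)=\chi_{\mathcal R}(S+\eta,b)-\psi(\eta+b,0),\qquad\psi(\eta,b)=\chi_{\mathcal L}(S+\eta,b)-\varphi(\eta+b,0).$$
For $b=0$ and $S+\eta\in\Delta$ with $\eta\ge1$, the sums (5) vanish by (P1).

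By (P2), every right or left window with $A=5S$ now has $\gamma$-sum $\chi_{\mathcal R}(\delta,b)$ or $\chi_{\mathcal L}(\delta,b)$, respectively. The windows with $A>5S$ belong to $(S,0)$ and $(3,1)$, which lie in all four sets. The windows with $A<5S$ belong to pairs that lie in none. ∎

### C. The Label and Its Confusable Inputs

We now turn $d$ into a Hamming distance. Let $\Omega$ be the alphabet of $\boldsymbol\omega$ and let $\gamma_0=\max|\gamma|$. Fix $K\ge K_0$ with $K>2\gamma_0|\Omega|$, and put
$$e\triangleq2K(n-5S)-3.$$

Assign a finite set $\Sigma_x$ to each $x\in\Omega$ as follows. Give each pair of distinct symbols $x,y$ exactly $\gamma_0+\gamma(x,y)$ elements that belong to their two sets only. Add private elements until every set has size $K+\gamma_0$. Finally, add $e+6$ elements common to all the sets. Then $|\Sigma_x\setminus\Sigma_y|=d(x,y)$.

Name the elements by distinct powers of $2$. A nonzero translate of the resulting ground set meets it in at most one point.

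**Definition 8.** Let $M$ be any integer larger than all these powers of $2$. Let $E(x)\in\{\mathtt A,\mathtt T\}^M$ have $\mathtt T$ exactly at the positions in $\Sigma_x$, and extend $E$ to words by concatenation. The label is
$$\boldsymbol\alpha\triangleq E(\boldsymbol\omega),\qquad\ell\triangleq\ell(\boldsymbol\alpha)=nM.$$
Its $n$ pieces of length $M$ are called *cells*.

The tolerance $e$ does not depend on $M$. Since $d_H(E(x),E(y))=2d(x,y)$, Lemma 2 gives
$$0<d_H\big(\boldsymbol\alpha,E(\boldsymbol W(b,t))\big)\le e+j\iff(t,b)\in\mathcal R_j\ \text{ or }\ (n-b-t,b)\in\mathcal L_j.\tag{6}$$

Let $\mathcal D$ consist of all integers $g>\ell$ and all $g\le\ell$ for which $\ell-g$ is a border length of $\boldsymbol\alpha$. Every gap of every input lies in $\mathcal D$. The multiples of $M$ in $\mathcal D$ that do not exceed $\ell$ are exactly the numbers $(n-b)M$ with $b\in\mathcal B$. **We denote the gap $(n-b)M$ by the letter $b$.** The other gaps are called *inert*.

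Every inert gap exceeds $\ell-M$. Otherwise the first cell of $\boldsymbol\alpha$ would recur straddling two cells, which can match at most two of its $\mathtt T$'s. Thus every gap is at least $(n-S)M\ge\max\{0.9\,\ell,\ 9SM\}$.

Let $I\subseteq\{0,\dots,N-\ell\}$ be a set whose consecutive differences lie in $\mathcal D$. Its *canonical input* $\boldsymbol x_I$ is obtained by writing $\boldsymbol\alpha$ at each position of $I$ and $\mathtt A$ everywhere else. This is consistent, since only consecutive copies can overlap.

**Lemma 3.** *The set of sites of $\boldsymbol x_I$ is $I$. At tolerance $e+j$, its optional positions are exactly*

- *$y+\delta M$, where $y\in I$ is followed by the gap $b$ and $(\delta,b)\in\mathcal R_j$;*
- *$y-\delta M$, where $y\in I$ is preceded by the gap $b$ and $(\delta,b)\in\mathcal L_j$.*

*Moreover, for every length, some largest code consists of canonical inputs.*

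*Proof.* Call the numbers $y+iM$, with $y\in I$ and $0\le i<n$, *cell positions*. Suppose that the window of $\boldsymbol x_I$ at $y^*$ is within distance $e+1$ of $\boldsymbol\alpha$.

We claim that $y^*+iM$ is a cell position for every $0\le i<n$. The segment of length $M$ starting there meets at most two copies of $\boldsymbol\alpha$, and hence at most four of their cells. If it does not start at a cell position, each of these cells matches at most one $\mathtt T$ of the $i$-th cell of $\boldsymbol\alpha$. That leaves at least $e+2$ mismatches, a contradiction.

Let $y$ be the largest element of $I$ with $y^*=y+tM$ for some $0\le t<n$, and suppose that $t>0$. Then $y+\ell=y^*+(n-t)M$ is a cell position. It must belong to the next element $y'$ of $I$, so $y'-y=(n-b)M$ for a letter $b$. The maximality of $y$ gives $t<n-b$. The window is therefore $E(\boldsymbol W(b,t))$, and (6) proves the first two assertions.

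In particular, every window of $\boldsymbol x_I$ within distance $e+1$ of $\boldsymbol\alpha$ is covered by the copies at $I$. It is thus the same in every input whose set of sites is $I$. Replacing an input by the canonical input with the same sites creates no new optional position, and so preserves distinguishability. ∎

A nonempty set $I$ is determined by its first site and its *gap word*, the list of its gaps. The *span* of a gap word is the sum of the actual gap lengths.

**Lemma 4.** *At tolerance $e+j$, two canonical inputs with nonempty sets of sites are confusable if and only if they have the same first site and their gap words factor as $\boldsymbol u^{(1)}\cdots\boldsymbol u^{(h)}$ and $\boldsymbol v^{(1)}\cdots\boldsymbol v^{(h)}$, where corresponding factors are equal or form a $j$-exchange in one of the two orders.*

*Proof.* Suppose that the inputs are confusable. Every optional position lies strictly between two sites, so the first sites coincide, and so do the last sites. Every optional position is within $2SM$ of a site, while gaps are at least $9SM$. Hence the two inputs have equally many sites, and their $i$-th sites $y_i,y'_i$ satisfy $y'_i-y_i=\delta_iM$ for an integer $\delta_i$ with $|\delta_i|\le2S$.

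Let $\boldsymbol u,\boldsymbol v$ be the gap words. If $\delta_i>0$, then by Lemma 3 the requirement that $y'_i$ and $y_i$ be optional in the opposite inputs is exactly
$$(\delta_i,u_i)\in\mathcal R_j\quad\text{and}\quad(\delta_i,v_{i-1})\in\mathcal L_j.\tag{7}$$
If $\delta_i<0$, the same holds with the two inputs interchanged.

If $\delta_i=\delta_{i+1}=0$, then $u_i=v_i$. Otherwise (7) and its counterpart show that a longest one of these two gaps is a letter. The other is a multiple of $M$ and is no longer, so it is also a letter. Then $\delta_{i+1}=\delta_i+u_i-v_i$.

The sign of $\delta_i$ cannot reverse in one step. If $\delta_i>0>\delta_{i+1}$, then $v_i=u_i+\delta_i+|\delta_{i+1}|\le S$. By (P1), $\delta_i=|\delta_{i+1}|=3$. Then (7) gives $u_i=1$, so $v_i=7\notin\mathcal B$. The opposite reversal is symmetric.

Cutting at the indices with $\delta_i=0$ now gives the required factorization. Conversely, such a factorization gives (7), or its counterpart, at every pair of distinct corresponding sites. ∎

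We call two gap words *confusable* if they have such a factorization. Confusable gap words have the same span.

### D. Optimal Codes

Fix $j\in\{0,1\}$. Exchanges of types (I) and (II) are unrelated to the automata. We eliminate them by a parity rule.

**Definition 9.** A factor of a gap word is *left-even* if the maximal string of $S$'s immediately before it has even length. It is *right-even* if the maximal string of $4$'s immediately after it has even length. Length zero is allowed.

A gap word is *reduced* if every $0$ in it is left-even and every $1$ is right-even. An occurrence of a block in a reduced word is *active* if it is both left-even and right-even. The *skeleton* of a reduced word is obtained by replacing each active block by a placeholder that records its order.

**Lemma 5.**

1. *Occurrences of blocks never overlap. Filling the placeholders of a skeleton with arbitrary blocks of the recorded orders gives a reduced word with that skeleton.*
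2. *Two reduced words are confusable if and only if they have the same skeleton and corresponding active blocks are equal or adjacent in the appropriate graph $H_r(\Lambda_j)$.*

*Proof.* (1) A block begins with $Sz$ or $0f$. After its first position it contains no $0$, and any $S$ there is followed by $4$. So no block begins inside another. A block of $\mathcal P$ ends at its third $1$, and a block of $\mathcal Q$ ends one letter after its only $S$. So two blocks that begin at the same position coincide.

No block ends with $S$ or begins with $4$. Replacing a block therefore does not change whether a factor outside it is left-even or right-even. Inside a block, a $0$ can only be the first letter, and $1$'s can only be the last three letters. Their parity conditions hold if the block is active. This proves (1).

(2) Sufficiency follows from type (III) with $s=t=0$. For necessity, take a factorization as in Lemma 4.

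Suppose that it contains an exchange of type (I), or of type (III) with $s>0$, and take the leftmost such exchange. All earlier exchanges end with $1$ or $4$ in both words. So the strings of $S$'s immediately before it have the same length in the two words. One word continues with $0$ and the other with $S0$. These two zeros cannot both be left-even, a contradiction.

Similarly, consider the rightmost exchange of type (II), or of type (III) with $t>0$. All later exchanges begin with $S$ or $0$, so it is followed by equally long strings of $4$'s. It ends with $1$ in one word and with $1\,4$ in the other. These two ones cannot both be right-even.

Hence every exchange is a pair of adjacent blocks. The string of $S$'s before it is common to both words and precedes a $0$ in one of them. The string of $4$'s after it is common to both words and follows a $1$ in one of them. Both blocks are therefore active, and (1) shows that the skeletons agree. ∎

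**Lemma 6.** *There is a map $\pi$ from gap words to reduced words that preserves the span and has the following property: if $\pi(\boldsymbol u)$ and $\pi(\boldsymbol v)$ are confusable, then so are $\boldsymbol u$ and $\boldsymbol v$.*

*Proof.* In each maximal factor over $\{0,S\}$, call the first, third, fifth, … occurrence of $S$ *loose*. In each maximal factor over $\{1,4\}$, call the first, third, fifth, … occurrence of $4$ from the right *loose*.

The map $\pi$ moves each loose $S$ to the right across all the zeros that immediately follow it. It also moves each loose $4$ to the left across all the ones that immediately precede it. The result is reduced and has the same span.

To recover $\boldsymbol u$ from $\pi(\boldsymbol u)$, consider for each loose $S$ the maximal factor $0^sS$ ending there, and for each loose $4$ the maximal factor $4\,1^t$ beginning there. These factors are disjoint, and $\boldsymbol u$ arises through replacements
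$$0^sS\ \to\ 0^{s-s'}S\,0^{s'},\qquad4\,1^t\ \to\ 1^{t'}4\,1^{t-t'}\qquad(0\le s'\le s,\ 0\le t'\le t).\tag{8}$$

Let $\pi(\boldsymbol u)$ and $\pi(\boldsymbol v)$ be confusable. By Lemma 5, they differ only in some pairs of adjacent active blocks. Extend each such pair by the maximal string $0^s$ before it and the maximal string $1^t$ after it. These regions are disjoint.

Within a region, only the first $S$ of the block of $\mathcal P$ and the last $4$ of the block of $\mathcal Q$ can move under (8). The region therefore becomes
$$0^{s-s'}S\,0^{s'}\,\widehat{\boldsymbol p}\,1^{t+1}\qquad\text{and}\qquad0^{s+1}\,\widehat{\boldsymbol q}\,1^{t'}4\,1^{t-t'}.$$
Removing the common prefix $0^{s-s'}$ and the common suffix $1^{t-t'}$ leaves an exchange of type (III).

No block ends with $0$ or $S$, and none begins with $1$ or $4$. Outside the regions, the two reduced words thus have the same loose letters and the same factors in (8). Two outcomes of one such factor are equal or differ by one exchange of type (I) or (II). Hence $\boldsymbol u$ and $\boldsymbol v$ are confusable. ∎

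*Proof of Theorem 1.* Let $m_s$ be the largest size of a set of pairwise nonconfusable gap words of span $s$, and let $F(x)=\sum_{s\ge0}m_sx^s$. By Lemmas 3 and 4,
$$|\widehat{\mathcal C}_N|=1+\sum_{s=0}^{N-\ell}(N-\ell-s+1)\,m_s ,$$
where the first term counts the canonical input without sites. Hence $C_0(\boldsymbol\alpha,e+j)=-\log\mu_j$, where $\mu_j$ is the radius of convergence of $F$.

*The contribution of a skeleton.* By Lemma 6, it suffices to use reduced words. Let $h_r$ be the number of blocks of order $r$, and write $\nu_r=\nu_r(\Lambda_j)$. A maximum matching partitions the vertices of $H_r(\Lambda_j)$ into $h_r-\nu_r$ edges and single vertices. By König's theorem, this bipartite graph also has an independent set of size $h_r-\nu_r$.

Take products of these partitions and of these independent sets. By Lemma 5, a skeleton with orders $r_1,r_2,\dots$ contributes exactly $\prod_i(h_{r_i}-\nu_{r_i})$ codewords. It has $\prod_ih_{r_i}$ fillings, so
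$$F(x)=\sum_{\boldsymbol u\text{ reduced}}x^{\operatorname{span}(\boldsymbol u)}\prod_{\text{active blocks of }\boldsymbol u}\Big(1-\frac{\nu_r}{h_r}\Big),\tag{9}$$
where $r$ is the order of the block.

*Summing the series.* Every block of order $r$ has span $L_0+Lr$, where
$$L_0=(9n-S-z-3f-12)M,\qquad L=\Big(kn-\sum_{i<k}a_i\Big)M\ge\ell .$$
Expand the product in (9) by selecting a subset of the active blocks. Regard each selected block as a single new letter of weight $-(\nu_r/h_r)x^{L_0+Lr}$. An ordinary gap $g$ has weight $x^g$, and we write $\xi_b=x^{(n-b)M}$ for the weight of the letter $b$.

Then $F$ is the total weight of the words over this enlarged alphabet that satisfy two conditions. Every $0$ and every selected block is left-even, and every $1$ and every selected block is right-even.

An arbitrary word over the enlarged alphabet arises in exactly one way from such a word by optional insertions. One $S$ may be inserted before each $0$ and each selected block, and one $4$ may be inserted after each $1$ and each selected block. We may therefore drop the parity conditions if we divide the weight of $0$ by $1+\xi_S$, the weight of $1$ by $1+\xi_4$, and the weight of a selected block by both. As formal power series,
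$$F(x)=\frac1{1-R(x)+V(x)\sum_{r\ge1}\nu_rx^{Lr}},\tag{10}$$
where
$$R(x)=\sum_{g\in\mathcal D}x^g-\frac{\xi_0\xi_S}{1+\xi_S}-\frac{\xi_1\xi_4}{1+\xi_4},\qquad V(x)=\frac{x^{L_0}}{(1+\xi_S)(1+\xi_4)}.$$
These functions are rational, do not depend on $j$, and have the stated properties.

*The radius of convergence.* A gap word all of whose gaps exceed $\ell$ is confusable only with itself. Counting these words gives $\mu_j\le\beta$, where $\beta\in(0,1)$ satisfies $\beta+\beta^{\ell+1}=1$. As $M\to\infty$, we have $\beta\to1$ and $\beta^\ell\to0$. Choose $M$ so that
$$k\beta^\ell<1\qquad\text{and}\qquad e+1\le\tau(\ell).$$

Since $\nu_r\le k^r$ and $L\ge\ell$, the denominator of (10) is analytic in a disc of radius greater than $\beta$, for both values of $j$. It has no zero in $|x|<\mu_j$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. So the denominator vanishes at $\mu_j$, which is therefore the smallest positive root of (1). Every choice in the construction is effective. ∎

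## IV. Undecidability and Transcendence

**Theorem 2.** *From a deterministic Turing machine $\mathfrak M$ one can compute a label $\boldsymbol\alpha$ over $\{\mathtt A,\mathtt T\}$, a tolerance $e$ with $e+1\le\tau(\ell(\boldsymbol\alpha))$, and a real algebraic number $\lambda$, such that the following hold over every finite alphabet $\mathcal X\supseteq\{\mathtt A,\mathtt T\}$.*

1. *$C_0(\boldsymbol\alpha,e+1)=\log\lambda$.*
2. *If $\mathfrak M$ does not halt on the blank tape, then $C_0(\boldsymbol\alpha,e)=\log\lambda$.*
3. *If $\mathfrak M$ halts on the blank tape, then $C_0(\boldsymbol\alpha,e)>\log\lambda$ and $2^{C_0(\boldsymbol\alpha,e)}$ is transcendental.*

We use Mahler's theorem [14]: if $y$ is algebraic and $0<|y|<1$, then $\sum_{i\ge0}y^{2^i}$ is transcendental.

We also use standard facts about rational series [13]. A function on words over a finite alphabet is *$\mathbb Z$-rational* if it has the form $w_1\cdots w_r\mapsto\boldsymbol s^{\top}A_{w_1}\cdots A_{w_r}\boldsymbol t$, with integer matrices and vectors. These functions include the indicator functions of regular languages, and they are closed under sums, differences and pointwise products. On nonempty words, each of them can be written as $Q-P$, where $P(\boldsymbol w)$ and $Q(\boldsymbol w)$ count the runs that spell $\boldsymbol w$ in two automata whose transitions carry symbols. All these constructions are effective.

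**Lemma 7.** *From $\mathfrak M$ one can compute a $\mathbb Z$-rational function $G$ with the following properties. If $\mathfrak M$ does not halt, then $G$ has no zero. If $\mathfrak M$ halts, then for some $i_0$ the function $G$ has exactly one zero of each length $2^i$ with $i\ge i_0$, and no other zero.*

*Proof.* We may assume that $\mathfrak M$ has a one-sided tape, starts at its left end, and makes at least one step. Write a configuration as a finite tape word in which the scanned cell also records the state.

Let $\mathcal K$ consist of the two-track words
$$\binom{\boldsymbol c_1}{\boldsymbol c'_1}\#\binom{\boldsymbol c_2}{\boldsymbol c'_2}\#\cdots\binom{\boldsymbol c_t}{\boldsymbol c'_t}\#$$
that satisfy the following conditions.

- Each $\boldsymbol c'_i$ is the successor of $\boldsymbol c_i$ and has the same length.
- The configuration $\boldsymbol c_1$ is initial, and $\boldsymbol c'_t$ is halting.
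- In some configuration the head is on the last cell.
- The symbols of the first segment and of the last segment, including their separators, carry identifying flags.

This language is regular. Because of the flags, there are morphisms $\theta,\theta'$ that send such a word to $\boldsymbol c_2\#\cdots\boldsymbol c_t\#$ and $\boldsymbol c'_1\#\cdots\boldsymbol c'_{t-1}\#$. They agree on $\boldsymbol w\in\mathcal K$ exactly when $\boldsymbol w$ is the halting computation, written on precisely the cells that it visits. So there is one such word $\boldsymbol w^*$ if $\mathfrak M$ halts, and none otherwise.

Add two symbols $\mathsf x,\mathsf y$, which both morphisms erase. Encode the output words of the morphisms injectively by integers $\operatorname{val}(\cdot)$, reading symbols as distinct nonzero digits in a large base. Let $|\boldsymbol w|_{\mathsf x}$ be the number of occurrences of $\mathsf x$ in $\boldsymbol w$, and put
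$$G(\boldsymbol w)=\mathbf 1[\boldsymbol w\notin\mathcal K\mathsf x^*\mathsf y^*]+\big(\operatorname{val}\theta(\boldsymbol w)-\operatorname{val}\theta'(\boldsymbol w)\big)^2+\big(2^{|\boldsymbol w|_{\mathsf x}}-\ell(\boldsymbol w)\big)^2 .$$
Each of the four quantities inside the squares changes by an integer affine map when a symbol is appended. Hence $G$ is $\mathbb Z$-rational.

The zeros of $G$ are the words $\boldsymbol w^*\mathsf x^i\mathsf y^t$ of length $2^i$. If $\boldsymbol w^*$ exists, there is exactly one for each $i$ with $2^i-i\ge\ell(\boldsymbol w^*)$. Since $2^i-i$ is nondecreasing and unbounded, the lemma follows. ∎

*Proof of Theorem 2.* Write $1-G^2=Q-P$, where $P$ and $Q$ count the runs of automata $\mathcal P_0$ and $\mathcal Q$. The difference $Q-P$ equals $1$ at the zeros of $G$ and is at most $0$ elsewhere. Therefore
$$\min\{P(\boldsymbol w),Q(\boldsymbol w)\}=Q(\boldsymbol w)-\mathbf 1[G(\boldsymbol w)=0].\tag{11}$$

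Let $\mathcal P$ be the union of $\mathcal P_0$ and a copy of $\mathcal Q$, with their initial states identified and their final states identified. Let $\Lambda_0$ link each transition of $\mathcal P_0$ to all transitions of $\mathcal Q$ that carry the same symbol. Let $\Lambda_1$ contain $\Lambda_0$ and also link each transition of the copy to its original.

Let $Q_r$ be the number of runs of $\mathcal Q$ of length $r$, and let $Z_r$ be the number of zeros of $G$ of length $r$. In $H_r(\Lambda_1)$, every run of $\mathcal Q$ can be matched to its copy. Apart from isolated vertices, $H_r(\Lambda_0)$ is a disjoint union of complete bipartite graphs, one for each word $\boldsymbol w$ of length $r$, with sides of sizes $P(\boldsymbol w)$ and $Q(\boldsymbol w)$. By (11),
$$\nu_r(\Lambda_1)=Q_r,\qquad\nu_r(\Lambda_0)=Q_r-Z_r .$$

Apply Theorem 1, and put
$$\Phi(x)=1-R(x)+V(x)\sum_{r\ge1}Q_rx^{Lr}.$$
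Since $Q_r$ counts walks in a finite graph, $\Phi$ is a computable element of $\mathbb Q(x)$, and $\Phi(0)=1$. Its smallest positive root is $\mu_1$. So $\lambda=1/\mu_1$ is algebraic, and its minimal polynomial and an isolating interval can be computed. This proves the first assertion.

If $\mathfrak M$ does not halt, every $Z_r$ vanishes and $\mu_0=\mu_1$. This proves the second.

If $\mathfrak M$ halts, equation (1) for $j=0$ gives
$$\sum_{i\ge i_0}\big(\mu_0^L\big)^{2^i}=\frac{\Phi(\mu_0)}{V(\mu_0)},\qquad0<\mu_0<1 .$$
If $\mu_0$ were algebraic, the right side would be algebraic, while the left side would be transcendental by Mahler's theorem. So $\mu_0$ is transcendental, and in particular $\mu_0\ne\mu_1$. Together with $C_0(\boldsymbol\alpha,e)\ge C_0(\boldsymbol\alpha,e+1)$, this proves the third. ∎

The undecidability of the halting problem now gives the following.

**Corollary 1.** *Fix a finite alphabet with at least two symbols. Given a label $\boldsymbol\alpha$ and a tolerance $e$, each of the following questions is undecidable, even under the restriction $e+1\le\tau(\ell(\boldsymbol\alpha))$:*

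1. *whether $C_0(\boldsymbol\alpha,e+1)<C_0(\boldsymbol\alpha,e)$;*
2. *whether $2^{C_0(\boldsymbol\alpha,e)}$ exceeds a real algebraic number given with the input;*
3. *whether $2^{C_0(\boldsymbol\alpha,e)}$ is algebraic.*

**Corollary 2.** *Over every finite alphabet with at least two symbols, there are $\boldsymbol\alpha$ and $e$ for which $2^{C_0(\boldsymbol\alpha,e)}$ is transcendental. For this channel, every family of codes $\{\mathcal C_N\}$ whose union is a regular language satisfies*
$$\limsup_{N\to\infty}\frac{\log|\mathcal C_N|}{N}<C_0(\boldsymbol\alpha,e).$$

*Proof.* Apply Theorem 2 to a machine that halts. For a regular language, $\sum_N|\mathcal C_N|x^N$ belongs to $\mathbb Q(x)$, so $\limsup_N|\mathcal C_N|^{1/N}$ is algebraic. This number is at most $2^{C_0(\boldsymbol\alpha,e)}$ and cannot equal it. ∎

**Remark 1.** The capacity-achieving codes of [2] and the concatenation codes of [8] form regular languages. By Corollary 2, no construction of that form achieves capacity for all labels and all tolerances.

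## V. Conclusion

For a single label that binds only to perfect matches, the capacity is determined by a polynomial equation [2]. We have shown that this fails for general mismatch tolerances, already for labels that use two nucleotides. The approximate overlaps of one label can simulate any linked pair of automata. As a result, exact comparison of zero-error capacities is undecidable, and the capacity can be the logarithm of a transcendental number.

The tolerance in our reduction may grow very slowly with the label length, but it is not constant. We do not know whether the questions in Corollary 1 are decidable for each fixed $e$, or whether $2^{C_0(\boldsymbol\alpha,1)}$ is always algebraic. We also leave open whether an algorithm can approximate $C_0(\boldsymbol\alpha,e)$ to any prescribed accuracy.
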